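\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Unit-wise Capacity Bound\\ for Two Layer ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neyshabur, Li, Bhojanapalli, LeCun and Srebro bounded the Rademacher complexity of two layer ReLU networks by a sum over hidden units, and deduced a generalization bound in terms of the distance to initialization. We give a short, elementary proof of both results. The Rademacher bound, with a slightly smaller constant, follows from two applications of one contraction lemma, which we prove in a few lines. For the generalization bound, positive homogeneity places all hidden units in a single set, so that neither a cover of the unit norms nor peeling is needed. A separate argument shows that the bound holds with no dependence on the width at all.
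\end{abstract}

\section{Introduction}

Wide neural networks often generalize well, and their hidden weights often stay close to where they started. Neyshabur, Li, Bhojanapalli, LeCun and Srebro~\cite{NLBLS} connected these observations for two layer ReLU networks. They charged each hidden unit for the norm of its outgoing weights, its distance to initialization and its initial size. They proved that the total charge bounds the Rademacher complexity, and turned this into a generalization bound that holds for all weights at once. How much machinery do these statements need?

The proof in~\cite{NLBLS} treats the loss, the top layer and the activation together, in an induction over the examples that uses the optimal Khintchine inequality. It then covers the possible vectors of unit norms, which costs an additive $\sqrt{h/m}$ for $h$ units and $m$ examples. Daniely and Granot~\cite{DG} obtained a logarithmic dependence on $h$ through approximate description length. Lei and Xie~\cite{LX} obtained a data-dependent bound of this kind by peeling. Both works allow general Lipschitz activations.

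When the initialization is zero there is a well-known short route: remove the loss, rescale the units by homogeneity, and remove the ReLU~\cite{NTS,Bach,GRS}. We show that this route stays open for any initialization and any number of outputs, and that its two removal steps come from the same elementary lemma.

\medskip\noindent\textbf{Contributions:}
\begin{itemize}
\item We prove the Rademacher bound \cite[Theorem 1]{NLBLS} from first principles, with $2\sqrt{2c}$ in place of $2\sqrt{2c}+2$ (Theorem~\ref{thm:rad}). Only the triangle and Cauchy--Schwarz inequalities are taken for granted.
\item We prove the generalization bound \cite[Theorem 2]{NLBLS} without covering the unit norms. The term $\sqrt{h/m}$ therefore never arises (Theorem~\ref{thm:gen}).
\item The second proof leaves a factor of order $\sqrt{\ln h}$, which the $\tilde O$ of the original statement permits. We show separately that this factor can be dropped too (Theorem~\ref{thm:free}).
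\end{itemize}

\subsection{Preliminaries}

A network is a map $f_{V,U}(x)=V[Ux]_+$ with $U\in\R^{h\times d}$, $V\in\R^{c\times h}$ and $c\ge2$. We write $u_j$ for row $j$ of $U$ and $v_j$ for column $j$ of $V$. The initialization $U^0$, with rows $u^0_j$, is fixed. For a set $\calP$ of pairs $(V,U)$, let $\calF_\calP$ be the class of the corresponding networks. The sample is $\calS=\{(x_i,y_i)\}_{i=1}^m$, and $X\in\R^{d\times m}$ has columns $x_i$. Unmarked norms are Euclidean, and we read $0/0$ as $0$.

The margin and the ramp loss are\footnote{The middle case of the ramp is printed as $\mu/\gamma$ in~\cite{NLBLS}. The intended value is $1-\mu/\gamma$, since the proof there uses Lipschitz continuity.}
\[
\mu(z,y)=z[y]-\max_{k\ne y}z[k],\qquad \ell_\gamma(z,y)=\min\{1,[1-\mu(z,y)/\gamma]_+\}.
\]
Each of the two terms of $\mu$ is $1$-Lipschitz for $\norm{\cdot}_\infty$, so
\begin{equation}\label{eq:lip}
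\gamma\,|\ell_\gamma(z,y)-\ell_\gamma(z',y)|\le 2\norm{z-z'}_\infty .
\end{equation}
Let $L_0(f)=\Prob[\mu(f(x),y)\le0]$, and let $\hat L_\gamma(f)$ be the average ramp loss on $\calS$.

All random signs are independent and uniform. We write $\Xi=(\xi_{ik})$ for an $m\times c$ matrix of signs, with rows $\xi_i$. Expanding the square gives, for any matrix $A$ with $m$ columns,
\begin{equation}\label{eq:iso}
\E\norm{A\Xi}_F^2=c\norm{A}_F^2 .
\end{equation}

\section{Generalization of Two Layer ReLU Networks}

The Rademacher complexity of the losses of a class $\calH$ is
\[
\calR_\calS(\ell_\gamma\circ\calH)=\frac1m\E_{\epsilon\in\{\pm1\}^m}\ \sup_{f\in\calH}\sum_{i=1}^m\epsilon_i\,\ell_\gamma(f(x_i),y_i).
\]
Like~\cite{NLBLS}, we pass from complexity to risk by the textbook inequality \cite[Theorem 3.1]{MRT}. For a fixed class $\calH$ and an i.i.d.\ sample, with probability at least $1-\delta$ every $f\in\calH$ satisfies
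\begin{equation}\label{eq:std}
L_0(f)\le\hat L_\gamma(f)+2\calR_\calS(\ell_\gamma\circ\calH)+3\sqrt{\frac{\ln(2/\delta)}{2m}} .
\end{equation}

\subsection{Generalization Bound}

Given bounds $\alpha_j,\beta_j\ge0$ on what~\cite{NLBLS} calls the impact and the capacity of unit $j$, put
\[
\calW=\{(V,U):\ \norm{v_j}\le\alpha_j,\ \norm{u_j-u_j^0}\le\beta_j\ \text{ for all } j\in[h]\}.
\]

\begin{theorem}\label{thm:rad}
For every sample $\calS$ and every $\gamma>0$,
\[
\calR_\calS(\ell_\gamma\circ\calF_\calW)\le\frac{2\sqrt{2c}}{\gamma m}\sum_{j=1}^h\alpha_j\big(\beta_j\norm{X}_F+\norm{u_j^0X}\big)
\le\frac{2\sqrt{2c}}{\gamma m}\norm{\alpha}\big(\norm{\beta}\norm{X}_F+\norm{U^0X}_F\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:rad}. A first contraction removes the loss. What remains is a sum over units, so it decomposes by itself. For a single unit we write a squared norm as a maximum over nonnegative weights. Such weights pass through the ReLU, and a second contraction removes it.

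The next result holds for all weights simultaneously. It is stated in terms of
\[
C(V,U)=\norm{V}_F\big(\norm{U-U^0}_F\norm{X}_F+\norm{U^0X}_F\big).
\]

\begin{theorem}\label{thm:gen}
Fix $U^0$, $\gamma>0$ and $\delta\in(0,1)$, and let $\kappa=4\sqrt{c\ln(9h)}$. Draw $\calS$ i.i.d.\ from any distribution on $\R^d\times[c]$. With probability at least $1-\delta$, all $V$ and $U$ satisfy
\[
L_0(f_{V,U})\le\hat L_\gamma(f_{V,U})+\frac{4\kappa\,C(V,U)}{\gamma m}+\frac8m+3\sqrt{\frac{\ln(2m^5/\delta)}{2m}} .
\]
\end{theorem}

In particular, the gap is $\tilde O\big(\sqrt c\,C(V,U)/(\gamma m)+\sqrt{h/m}\big)$, which is \cite[Theorem 2]{NLBLS}. The second form given there follows from $\norm{U^0X}_F\le\norm{U^0}_2\norm{X}_F$, where $\norm{U^0}_2$ is the spectral norm.

The proof is in Appendix~\ref{app:gen}. We divide the whole preactivation $u_jX$, including its initial part, by $\norm{u_j-u_j^0}\norm{X}_F+\norm{u_j^0X}$. The result lies in the convex hull of one ellipsoid and $h$ fixed unit vectors, whichever unit we took and however far it has moved. One estimate for this set then serves all units at all scales.

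\subsection{Comparison with Existing Results}

\begin{table}[t]
\centering\small
\begin{tabular}{|l|p{4.3cm}|p{4.3cm}|l|}
\hline
Reference & Loss and activation & Unknown unit norms & Cost of width\\
\hline
Neyshabur et al.~\cite{NLBLS} & joint induction over the examples; optimal Khintchine inequality & cover of an $\ell_p$ ball by boxes & additive $\sqrt{h/m}$\\
\hline
Lei and Xie~\cite{LX} & vector-valued complexity of~\cite{Maurer}; Efron--Stein inequality & near and far units; dyadic peeling; inequality for unions of classes~\cite{MPR} & logarithmic\\
\hline
Theorems~\ref{thm:rad} and~\ref{thm:gen} & Lemma~\ref{lem:con}, twice & one rescaling; Hoeffding's inequality & logarithmic\\
\hline
\end{tabular}
\caption{\small Ingredients of the data-dependent proofs. Lei and Xie prove more in other directions: they treat all Lipschitz activations and obtain a path-norm bound.}
\label{tab}
\end{table}

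Table~\ref{tab} lists what each proof uses. The closest earlier work is that of Lei and Xie~\cite{LX}, who also separate the loss from the sum over units. They subtract the output of the initial unit from that of the trained one. This difference is not homogeneous in $u_j-u_j^0$, which is why they treat each dyadic scale separately. We do not subtract, and so keep homogeneity.

Theorem~\ref{thm:rad} can also be assembled from two general results. One is Maurer's vector contraction inequality~\cite{Maurer}, whose constant rests on the optimal Khintchine inequality of Szarek~\cite{Szarek}. The other is the Ledoux--Talagrand contraction principle for convex functions of a supremum \cite[Theorem 4.12 and (4.20)]{LT}, which is proved there by a case analysis. Our proof needs neither. Using the $\ell_\infty$ estimate~\eqref{eq:lip} replaces Khintchine's inequality by a look at one coordinate. Homogeneity reduces the second moment to an ordinary expected supremum.

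Several ideas are borrowed. Lemma~\ref{lem:con} is an $\ell_\infty$ variant of the classical argument that replaces one term at a time, in the form given by Meir and Zhang~\cite{MZ} and Maurer~\cite{Maurer}. For a single output, the statement of Lemma~\ref{lem:relu} follows from the Ledoux--Talagrand principle, as used by Golowich, Rakhlin and Shamir~\cite{GRS}. Rescaling ReLU units comes from~\cite{NTS,Bach}, and indexing classes by a few examples comes from sample compression~\cite{LW}.

\section{Generalization for Extremely Large Values of $h$}

The width enters Theorem~\ref{thm:gen} only through $\kappa$. A somewhat longer argument, which is not needed for the results above, removes it.

\begin{theorem}\label{thm:free}
Theorem~\ref{thm:gen} also holds with $\kappa=11\sqrt c$.
\end{theorem}

Thus dropping the additive $\sqrt{h/m}$ does not even cost a logarithm in the main term. The proof, in Appendix~\ref{app:free}, regards the initialization as a bounded perturbation of a unit initialized at zero.

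For $p\ge2$, a matrix $A$ with $h$ rows has $\norm{A}_F\le h^{1/2-1/p}\norm{A}_{p,2}$, where $\norm{A}_{p,2}$ is the $\ell_p$ norm of its row norms. Hence the $\ell_p$ bounds \cite[Theorem 5 and Corollary 6]{NLBLS} follow as well. Magen and Shamir~\cite{MS} proved a width-independent bound around a nonzero initialization for smooth activations, and left open whether smoothness is needed. Theorem~\ref{thm:free} gives such a bound for the ReLU.

\section{Discussion}

The upper bounds of~\cite{NLBLS} follow from one contraction lemma and the positive homogeneity of the ReLU. We have not optimized the numerical constants in Theorems~\ref{thm:gen} and~\ref{thm:free}, and we have not revisited the lower bound or the experiments of that paper. Our use of homogeneity does not extend to the general activations of~\cite{DG,LX}. It would be interesting to know whether Theorem~\ref{thm:free} holds for them.

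\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:rad}}\label{app:rad}

Expectations over signs are finite averages, so the suprema in the next two lemmas may be allowed to equal $+\infty$.

\begin{lemma}[Contraction]\label{lem:con}
Let $\Theta$ be a nonempty set and $\psi:\Theta\to\R$. For $i\in[n]$, let $a_i:\Theta\to\R$ and $b_i:\Theta\to\R^q$ satisfy $|a_i(\theta)-a_i(\theta')|\le\norm{b_i(\theta)-b_i(\theta')}_\infty$ for all $\theta,\theta'$. Then, for random $\epsilon_i\in\{\pm1\}$ and $\xi_i\in\{\pm1\}^q$,
\[
\E\sup_\Theta\Big(\psi+\sum_i\epsilon_ia_i\Big)\le\E\sup_\Theta\Big(\psi+\sum_i\inner{\xi_i}{b_i}\Big).
\]
\end{lemma}

\begin{proof}
We replace the terms one at a time, conditioning on the other signs and absorbing the other terms into $\psi$. So assume $n=1$. Given $\theta,\theta'$, choose a coordinate $k$ and a sign $s$ with $a(\theta)-a(\theta')\le s\,b(\theta)[k]-s\,b(\theta')[k]$. Bound the supremum from below by its value at $\theta$ when $\xi[k]=s$, and at $\theta'$ otherwise. The other coordinates of $\xi$ average to zero, so
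\[
2\E\sup_\Theta\big(\psi+\inner{\xi}{b}\big)\ \ge\ \psi(\theta)+s\,b(\theta)[k]+\psi(\theta')-s\,b(\theta')[k]\ \ge\ (\psi+a)(\theta)+(\psi-a)(\theta').
\]
The supremum of the right side over $\theta,\theta'$ is $2\E\sup_\Theta(\psi+\epsilon a)$.
\end{proof}

\begin{lemma}[Removing the ReLU]\label{lem:relu}
For every nonempty set $T\subseteq\R^m$ of row vectors,
\[
\E\sup_{t\in T}\norm{[t]_+\Xi}^2\le2\E\sup_{t\in T}\norm{t\,\Xi}^2 .
\]
\end{lemma}

\begin{proof}
For $z\in\R^c$ let $Q(z)=\norm{[z]_+}^2=\max_{v\in[0,\infty)^c}\big(2\inner{v}{z}-\norm{v}^2\big)$. Nonnegative factors pass through the ReLU, which is $1$-Lipschitz. Lemma~\ref{lem:con}, with $q=1$ and one term for each pair $(i,k)$, therefore gives
\begin{align*}
\E\sup_tQ([t]_+\Xi)&=\E\sup_{t,\,v\ge0}\Big(\sum_{i,k}\xi_{ik}\,[2t_iv_k]_+-\norm{v}^2\Big)\\
&\le\E\sup_{t,\,v\ge0}\Big(\sum_{i,k}\xi_{ik}\,2t_iv_k-\norm{v}^2\Big)=\E\sup_tQ(t\,\Xi).
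\end{align*}
The lemma follows because $Q(z)\le\norm{z}^2=Q(z)+Q(-z)$ and $-\Xi$ has the same law as $\Xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rad}]
By~\eqref{eq:lip}, Lemma~\ref{lem:con} applies with $a_i=\gamma\ell_\gamma(f(x_i),y_i)$, $b_i=2f(x_i)$ and $\psi=0$. Since $\sum_i\inner{\xi_i}{V[Ux_i]_+}=\sum_j\inner{v_j}{[u_jX]_+\Xi}$, every nonempty parameter set $\calP$ satisfies
\begin{equation}\label{eq:units}
\calR_\calS(\ell_\gamma\circ\calF_\calP)\le\frac{2}{\gamma m}\E\sup_{(V,U)\in\calP}\ \sum_{j=1}^h\norm{v_j}\,\norm{[u_jX]_+\Xi}.
\end{equation}
For $\calP=\calW$ we bound each summand separately. By Cauchy--Schwarz and Lemma~\ref{lem:relu}, and then by the triangle inequality in $L^2$ and~\eqref{eq:iso},
\[
\E\sup_{\norm{u-u_j^0}\le\beta_j}\norm{[uX]_+\Xi}
\le\Big(2\E\big(\beta_j\norm{X\Xi}_F+\norm{u_j^0X\Xi}\big)^2\Big)^{1/2}
\le\sqrt{2c}\,\big(\beta_j\norm{X}_F+\norm{u_j^0X}\big).
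\]
Multiplying by $\alpha_j$ and summing gives the first inequality of the theorem. The second is Cauchy--Schwarz.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gen}}\label{app:gen}

For a given sample, let $\calF_r=\{f_{V,U}:C(V,U)\le r\}$. We use Hoeffding's inequality in the form $\Prob[\inner{\epsilon}{t}^2>z]\le2e^{-z/2}$ for $\norm{t}\le1$ and $z\ge0$.

\begin{lemma}\label{lem:ball}
Let $\kappa=4\sqrt{c\ln(9h)}$. For every sample and every $r\ge0$, we have $\calR_\calS(\ell_\gamma\circ\calF_r)\le\kappa r/(\gamma m)$.
\end{lemma}

\begin{proof}
Put $s_j(u)=\norm{u-u_j^0}\norm{X}_F+\norm{u_j^0X}$, which is at least $\norm{uX}$, and let
\[
T=\{uX/s_j(u):\ j\in[h],\ u\in\R^d\}.
\]
By homogeneity, $\norm{[u_jX]_+\Xi}\le s_j(u_j)\sup_T\norm{[t]_+\Xi}$. By Cauchy--Schwarz, $\sum_j\norm{v_j}s_j(u_j)\le C(V,U)$. So~\eqref{eq:units} and Lemma~\ref{lem:relu} give
\[
\calR_\calS(\ell_\gamma\circ\calF_r)\le\frac{2r}{\gamma m}\Big(2\E\sup_{t\in T}\norm{t\,\Xi}^2\Big)^{1/2}.
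\]
Let $t^j=u_j^0X/\norm{u_j^0X}$. For $t=uX/s_j(u)$, the triangle inequality bounds $\norm{t\,\Xi}$ by a weighted average of $\norm{X\Xi}_F/\norm{X}_F$ and $\norm{t^j\Xi}$, hence by their maximum. Using~\eqref{eq:iso} for the first quantity and treating the second column by column,
\[
\frac1c\E\sup_{t\in T}\norm{t\,\Xi}^2\le1+\E\max_j\inner{\epsilon}{t^j}^2\le1+\int_0^\infty\min\{1,2he^{-z/2}\}\,dz=3+2\ln(2h)\le2\ln(9h).\qedhere
\]
\end{proof}

It remains to take a union bound over $r$. The class $\calF_r$ depends on the sample through $\norm{X}_F$ and $\norm{U^0X}_F$, so~\eqref{eq:std} does not apply to it directly. However, each of these numbers is determined up to a factor of two by one example and one integer.

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
For $\tau=(i,i',a,b,n)\in[m]^5$, let $\calH_\tau$ consist of the networks with
\[
C_\tau(V,U):=\norm{V}_F\big(a\norm{x_i}\norm{U-U^0}_F+b\norm{U^0x_{i'}}\big)\le n\gamma/\kappa .
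\]
Replacing examples $i$ and $i'$ by fresh draws gives an i.i.d.\ sample independent of $\calH_\tau$, to which~\eqref{eq:std} applies. The loss lies in $[0,1]$, so returning to $\calS$ changes the empirical loss and the Rademacher complexity by at most $2/m$ each. By a union bound, with probability at least $1-\delta$, all $\tau$ and all $f\in\calH_\tau$ satisfy
\[
L_0(f)\le\hat L_\gamma(f)+2\calR_\calS(\ell_\gamma\circ\calH_\tau)+\eta,\qquad\eta=\frac6m+3\sqrt{\frac{\ln(2m^5/\delta)}{2m}} .
\]
Choose $i$ to maximize $\norm{x_i}$. Then some $a\in[m]$ has $\norm{X}_F\le a\norm{x_i}\le2\norm{X}_F$. Choose $i'$ and $b$ in the same way for $U^0X$. Now $C\le C_\tau\le2C$, so $\calH_\tau\subseteq\calF_{n\gamma/\kappa}$, and Lemma~\ref{lem:ball} gives $\calR_\calS(\ell_\gamma\circ\calH_\tau)\le n/m$.

Given $f=f_{V,U}$, take $n=1+\lfloor2\kappa C(V,U)/\gamma\rfloor$. If $n\le m$, then $f\in\calH_\tau$, and so $L_0(f)\le\hat L_\gamma(f)+2n/m+\eta$. If $n>m$, this inequality is trivial. Substituting $2n\le2+4\kappa C(V,U)/\gamma$ finishes the proof.
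\end{proof}

\subsection{Proof of Theorem~\ref{thm:free}}\label{app:free}

Here we use McDiarmid's inequality~\cite{McD}: if flipping $\epsilon_i$ changes $Z(\epsilon)$ by at most $2\lambda_i$, and $\sum_i\lambda_i^2\le1$, then $\Prob[Z>\E Z+z]\le e^{-z^2/2}$ for $z\ge0$.

\begin{proof}[Proof of Theorem~\ref{thm:free}]
The preceding proof used the value of $\kappa$ only through Lemma~\ref{lem:ball}, so it suffices to prove that lemma with $\kappa=11\sqrt c$. We may assume $X\ne0$.

Fix a unit $j$, and write $t=u_j^0X$, $\rho_j=\norm{t}$ and $D_j(w)=[t+wX]_+-[wX]_+$. Coordinate $i$ of $D_j(w)$ is at most $|t_i|$ in absolute value. It is also a $1$-Lipschitz function of $\inner{w}{x_i}$, being a difference of two functions with slopes in $[0,1]$. Suppose $\rho_j>0$, and for integers $n\ge1$ put
\[
Z_n(\epsilon)=\sup\big\{\inner{\epsilon}{D_j(w)}/\rho_j:\ \norm{w}\norm{X}_F\le n\rho_j\big\},\qquad
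Y(\epsilon)=\sup_{n\ge1,\ s=\pm1}[Z_n(s\epsilon)-2n]_+ .
\]
Lemma~\ref{lem:con} gives $\E Z_n\le n\E\norm{X\epsilon}/\norm{X}_F\le n$. McDiarmid's inequality with $\lambda_i=|t_i|/\rho_j$ then gives
\[
\Prob[Y>z]\le2\sum_{n\ge1}e^{-(n+z)^2/2}\le2e^{-z^2/2}\quad(z\ge0),\qquad\text{and so}\qquad\E Y^2\le4 .
\]
For any $w$, the choice $n=1+\lfloor\norm{w}\norm{X}_F/\rho_j\rfloor$ shows that $|\inner{\epsilon}{D_j(w)}|\le2\norm{w}\norm{X}_F+\rho_j(2+Y(\epsilon))$. Apply this to each column of $\Xi$, and let $M_j$ be the Euclidean norm of the $c$ resulting values of $2+Y$. Then
\[
\norm{D_j(w)\Xi}\le2\sqrt c\,\norm{w}\norm{X}_F+\rho_jM_j\quad\text{for all }w,\qquad\E M_j^2\le16c .
\]
If $\rho_j=0$, then $D_j=0$ and this holds with $M_j=0$.

Now define
\[
M=2\sqrt c+\sup_{\norm{w}\le1}\frac{\norm{[wX]_+\Xi}}{\norm{X}_F},\qquad
M'=\Big(\frac{\sum_j\rho_j^2M_j^2}{\sum_j\rho_j^2}\Big)^{1/2}.
\]
We have $\E M'^2\le16c$, and Lemma~\ref{lem:relu} with~\eqref{eq:iso} gives $\E M^2\le(2+\sqrt2)^2c\le12c$. For $w=u_j-u_j^0$ we have $[u_jX]_+=[wX]_++D_j(w)$. Hence, by homogeneity and Cauchy--Schwarz,
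\[
\sum_j\norm{v_j}\,\norm{[u_jX]_+\Xi}\le\sum_j\norm{v_j}\big(\norm{u_j-u_j^0}\norm{X}_FM+\rho_jM_j\big)\le C(V,U)\max\{M,M'\}.
\]
Since $\E\max\{M,M'\}\le\sqrt{28c}$, inequality~\eqref{eq:units} yields $\calR_\calS(\ell_\gamma\circ\calF_r)\le2\sqrt{28c}\,r/(\gamma m)\le11\sqrt c\,r/(\gamma m)$.
\end{proof}

\end{document}
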